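# A Short Proof of Wilson's Characterisation of Dempster's Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson showed that Dempster's rule is singled out by two assumptions on the way sources of evidence are combined, and outlined a proof which he described as too long to print. This paper gives a short, complete proof, based on the observation that a smallest counterexample could have only two possible outcomes.

## 1 INTRODUCTION

Dempster's rule [Dempster, 67; Shafer, 76] combines several sources of evidence by multiplying their probabilities, discarding the contradictory outcomes and normalising. Wilson [93] derived the rule without postulating any of this arithmetic. He assumed that impossible outcomes get probability zero, that combination commutes with deleting one element from one source, and that a two-element source keeps its probabilities when combined with certain evidence that does not conflict with it.

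Here his theorem is proved, under exactly his hypotheses, by a different argument. If some other rule satisfied the assumptions, there would be a smallest collection of sources on which it disagreed with Dempster's. Any such collection turns out to have just two possible outcomes. But its combination is determined by those of two other collections of the same size, each with three possible outcomes, and on these the two rules must agree. No outside result is needed.

Sections 2 and 3 recall source structures and Dempster's rule, and describe the earlier proof; section 4 defines the one case of Bayesian conditioning that is used; section 5 states the assumptions and proves the theorem; section 6 discusses the proof.

## 2 SOURCE STRUCTURES AND COMBINATION RULES

This section sets out the framework of [Wilson, 93]. Only the terms 'size', 'weight' and 'live' have been added.

**Definition: Source Structure**

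A *frame* is a finite subset of $\mathbb N$. A *source structure* over a frame $\Theta$ consists of a frame $\Omega$, a probability function $P$ on $\Omega$, and a map $I:\Omega\to2^\Theta$ such that $P(l)=0$ whenever $I(l)=\emptyset$.

**Definition: Multiple Source Structure**

A *multiple source structure* $s$, or *structure* for short, is a family of source structures $(\Omega_i^s,P_i^s,I_i^s)$ over a common frame $\Theta$, indexed by a finite set $\psi^s\subset\mathbb N$. Its *size* is $\sum_i|\Omega_i^s|$. Its *points* are the elements $\omega$ of $\Omega^s=\prod_i\Omega_i^s$, and we put $I^s(\omega)=\bigcap_i I_i^s(\omega_i)$.

**Definition: Live Points and Combinability**

The *weight* of a point $\omega$ is

$$
w^s(\omega)=\begin{cases}\prod_i P_i^s(\omega_i)&\text{if } I^s(\omega)\neq\emptyset,\\ 0&\text{otherwise.}\end{cases}
$$

A point is *live* if its weight is positive. A structure is *combinable* if it has a live point.

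**Definition: C-rule**

A *C-rule* $\pi$ assigns to each combinable structure $s$ a probability function $\pi^s$ on $\Omega^s$.

The combination of the sources is then $(\Omega^s,\pi^s,I^s)$.

## 3 DEMPSTER'S RULE OF COMBINATION

### 3.1 THE DEMPSTER C-RULE

**Definition: the Dempster C-rule**

For combinable $s$, the probability function $\pi_{DS}^s$ is obtained by normalising the weights:

$$
\pi_{DS}^s(\omega)=\frac{w^s(\omega)}{\sum_{\omega'\in\Omega^s}w^s(\omega')}.
$$

In particular it is positive exactly at the live points.

### 3.2 DISCUSSION OF EARLIER WORK

Axiomatic derivations of the rule, or of its unnormalised version, are given in [Dubois and Prade, 86; Smets, 90; Klawonn and Schwecke, 92], but these start from different assumptions. For the present theorem, the only earlier argument known to me is the outline in [Wilson, 93, section 6]. It has four stages.

1. The assumption about deletion is extended to conditioning on arbitrary product subsets of $\Omega^s$.
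2. The ratio $\pi^s/\pi_{DS}^s$ is shown to agree at any two live points differing in one co-ordinate.
3. By repeated use of stage 2, the theorem is proved for *discounted* structures, in which every source has an element of positive probability that is mapped to $\Theta$.
4. A general structure is discounted, and then recovered by means of stage 1.

The proof below uses none of the intermediate results 1–3. It does keep two of Wilson's ideas: studying the ratio $\pi^s/\pi_{DS}^s$, and enlarging a source by discounting, an operation due to Shafer [76]. The reading of a conditioning axiom as a statement about ratios is also familiar from the choice axiom of [Luce, 59].

## 4 BAYESIAN CONDITIONING

Only conditioning on the falsity of a single element of a single source is needed.

**Definition: Deletion**

Let $s$ be a structure, $k\in\psi^s$ and $l\in\Omega_k^s$, and put $\Delta=\{\omega\in\Omega^s:\omega_k\ne l\}$. The points of $\Delta$ are said to *survive* the deletion of $l$. If $P_k^s(l)<1$, the structure $s'$ obtained by *deleting $l$ from source $k$* is formed by removing $l$ from $\Omega_k^s$, restricting $I_k^s$, and dividing the remaining probabilities of that source by $1-P_k^s(l)$. The other sources are unchanged.

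In Wilson's notation, $\Delta=\neg E_k^l$ and $s'=s_\Delta$. We have $\Omega^{s'}=\Delta$ and

$$
w^{s'}(\omega)=\frac{w^s(\omega)}{1-P_k^s(l)}\qquad(\omega\in\Delta).\tag{1}
$$

If some live point of $s$ survives, then $P_k^s(l)<1$, so $s'$ is defined. By (1), the live points of $s'$ are then just the surviving live points of $s$, and $s'$ is combinable.

## 5 CONSTRAINTS AND ASSUMPTIONS ON C-RULES

This section states Wilson's conditions on a C-rule $\pi$ and proves his theorem. Each condition is imposed for every combinable structure $s$.

**Constraint: Respecting Contradictions**

If $I^s(\omega)=\emptyset$ then $\pi^s(\omega)=0$.

**Constraint: Respecting Zero Probabilities**

If $P_i^s(\omega_i)=0$ for some $i$ then $\pi^s(\omega)=0$.

Together the constraints say that $\pi^s$ is concentrated on the live points.

**Definition: Assumption (A)**

Let $k$, $l$, $\Delta$ and $s'$ be as in section 4. If $\pi^s(\Delta)\ne0$ then

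$$
\pi^{s'}(\omega)=\frac{\pi^s(\omega)}{\pi^s(\Delta)}\qquad(\omega\in\Delta).
$$

Given the constraints, $\pi^s(\Delta)\neq0$ implies that a live point survives, so the left-hand side is defined.

**Definition: Assumption (B)**

Suppose that source $k$ has two elements, every other source has one, and $I^s$ is non-empty at both points of $\Omega^s$. Then $\pi^s(\omega)=P_k^s(\omega_k)$ at both points.

**Theorem** [Wilson, 93]

*A C-rule satisfies the two constraints and assumptions (A) and (B) if and only if it is $\pi_{DS}$.*

**Proof**

The rule $\pi_{DS}$ satisfies the constraints by definition. It satisfies (A) because the constant factor in (1) cancels on normalising. It satisfies (B) because there the weights are the two numbers $P_k^s(\omega_k)$, which already sum to 1.

Conversely, let $\pi$ satisfy the four conditions. Call a combinable structure $s$ *good* if $\pi^s=\pi_{DS}^s$, and *bad* otherwise. On its live points put $r^s=\pi^s/\pi_{DS}^s$. Both probability functions are concentrated on these points, so $s$ is good if and only if $r^s$ is constant.

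If a live point $\omega$ survives a deletion taking $s$ to $s'$, then (A), applied to both rules, gives

$$
r^s(\omega)=\frac{\pi^s(\Delta)}{\pi_{DS}^s(\Delta)}\;r^{s'}(\omega).\tag{2}
$$

The denominator is positive since $\omega\in\Delta$, and the equation also holds when $\pi^s(\Delta)=0$, since both sides are then zero. In particular, if $s'$ is good then $r^s$ is constant on the surviving live points.

Suppose that bad structures exist, and let $N$ be their least size.

*(i) Every bad structure of size $N$ has exactly two live points.*

Let $s$ be such a structure, and let $x,y$ be any live points with $r^s(x)\ne r^s(y)$. They cannot both survive a deletion, since the resulting structure would be smaller, hence good, and (2) would give $r^s(x)=r^s(y)$. Therefore

$$
\Omega_i^s=\{x_i,y_i\}\qquad\text{for all } i\in\psi^s,\tag{3}
$$

where possibly $x_i=y_i$. Now (3) determines $y$ from $x$. So $y$ is the only live point at which $r^s$ differs from $r^s(x)$, and likewise $x$ is the only one at which it differs from $r^s(y)$. At every live point $r^s$ differs from at least one of these two values, so $x$ and $y$ are the only live points.

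*(ii) No structure of size $N$ is bad.*

Take $s,x,y$ as in (i). If $x$ and $y$ differed in only one co-ordinate, then by (3) assumption (B) would apply and $s$ would be good. So they differ in at least two; let $k$ be one of these.

Form a structure $t$ from $s$ by halving the probabilities of source $k$ and giving that source a new element $\ast$, with $P_k^t(\ast)=\frac12$ and $I_k^t(\ast)=\Theta$. Let $x^\ast$ and $y^\ast$ be $x$ and $y$ with co-ordinate $k$ changed to $\ast$. The four points $x,y,x^\ast,y^\ast$ are live in $t$, since replacing a set by $\Theta$ cannot shrink an intersection. They are distinct, since $x$ and $y$ also differ outside co-ordinate $k$.

Deleting $y_k$ from source $k$ of $t$ leaves a structure of size $N$ in which the three points $x,x^\ast,y^\ast$ are live. By (i) it is good. In the same way, deleting $x_k$ leaves a good structure. Every live point of $t$ survives at least one of these two deletions, and $x^\ast$ survives both. Hence, by (2), $r^t$ is everywhere equal to $r^t(x^\ast)$, and $t$ is good.

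Finally, deleting $\ast$ from $t$ gives back $s$. As $\pi^t=\pi_{DS}^t$, equation (2) for this deletion reads $1=r^s(\omega)$ at every live point of $s$. Thus $s$ is good, a contradiction.

There are therefore no bad structures, and $\pi=\pi_{DS}$. ∎

## 6 DISCUSSION

The saving comes from step (i). Instead of linking the points of a large product space by changes of one co-ordinate at a time, it reduces the problem to a single configuration. Whatever the number of sources, step (ii) concerns only the following table of live points of $t$.

| co-ordinate $k$ | others as in $x$ | others as in $y$ |
|:---:|:---:|:---:|
| $x_k$ | $x$ | |
| $y_k$ | | $y$ |
| $\ast$ | $x^\ast$ | $y^\ast$ |

Deleting either of the first two rows leaves three live points, and deleting the last leaves $s$. Assumption (A) is used only in the form in which it is postulated, (B) is used once, and just one element is added to one source.

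The added element cannot simply be dispensed with. Consider the structures with two sources in which every set $I_i^s(l)$ is a singleton, a class closed under deletion. Fix a positive non-constant function $g$ on $\Theta$, and give a live point $\omega$ with $I^s(\omega)=\{\theta\}$ probability proportional to $g(\theta)w^s(\omega)$. On this class the constraints and (A) hold. So does (B), since a one-element source fixes $\theta$. Yet this is not Dempster's rule.

Wilson remarks that his argument applies within any class of structures closed under conditioning and discounting. The present proof has the same property. If a class of combinable structures is closed under the passage from $s$ to $t$, and under deletions that leave a live point, one takes a smallest bad structure in that class.

He also remarks that uniqueness persists when (B) is altered to prescribe other values. The uniqueness proof above never uses the product formula, so it gives the following without change. Let $\rho$ be a C-rule which satisfies (A) and is positive exactly at the live points. Then any C-rule which satisfies the constraints and (A), and agrees with $\rho$ on the structures described in (B), is equal to $\rho$.

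Some proviso such as positivity is needed here. One C-rule puts all the probability on the lexicographically first live point, and another does the same with the co-ordinates read in reverse order. Both satisfy the constraints and (A), and they agree on the structures in (B). However, they differ when the only live points are $(1,2)$ and $(2,1)$.

## References

Dempster, A. P., 67, Upper and Lower Probabilities Induced by a Multivalued Mapping, *Annals of Mathematical Statistics* 38: 325–339.

Dubois, D., and Prade, H., 86, On the Unicity of Dempster Rule of Combination, *International Journal of Intelligent Systems* 1: 133–142.

Klawonn, F., and Schwecke, E., 92, On the Axiomatic Justification of Dempster's Rule of Combination, *International Journal of Intelligent Systems* 7: 469–478.

Luce, R. D., 59, *Individual Choice Behavior: A Theoretical Analysis*, Wiley, New York.

Shafer, G., 76, *A Mathematical Theory of Evidence*, Princeton University Press, Princeton, NJ.

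Smets, Ph., 90, The Combination of Evidence in the Transferable Belief Model, *IEEE Transactions on Pattern Analysis and Machine Intelligence* 12: 447–458.

Wilson, N., 93, The Assumptions Behind Dempster's Rule, *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*, 527–534; also arXiv:1303.1518.
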